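\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\loc}{\mathrm{loc}}

\title{Zero-Variance Stein Control Variates via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A solution of the Langevin Stein equation yields a control variate with zero variance.
The main theoretical result of Si, Oates, Duncan, Carin and Briol places such a solution in the weighted Sobolev space $W^{2,2}(\Pi)\cap W^{1,4}(\Pi)$, using the ergodic theory of diffusions.
This paper gives a one-page argument based on the Riesz representation theorem, integration by parts and textbook interior regularity.
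One correction to the statement is unavoidable: an explicit example shows that it is false as printed in every dimension $d\ge2$, even when the score $\nabla\log\pi$ belongs to $L^4(\Pi)$.
We prove it when the score belongs to $L^q(\Pi)$ for some $q>4$, which is therefore the exact range of exponents.
Its intended consequence, that the attainable variance tends to zero, is proved without this correction and for every square-integrable integrand.
\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the equation that underlies Stein control variates (CVs) for an integral $\Pi[f]:=\int f\,\mathrm d\Pi$.
Throughout, $\Pi$ is a probability distribution on $\R^d$ with a smooth, strictly positive density $\pi$, the integrand $f$ is measurable, and
\[
b:=\nabla\log\pi,\qquad \cL u:=\Delta u+b\cdot\nabla u .
\]
The quality of $\cL u$ as a CV is measured by $J(u):=\|f-\Pi[f]-\cL u\|_{L^2(\Pi)}^2$, which vanishes exactly when $u$ solves the \emph{Stein equation}
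\begin{equation}\label{eq:stein}
\cL u=f-\Pi[f].
\end{equation}

\citet[Proposition 2]{Si} study this equation in $\cU:=W^{2,2}(\Pi)\cap W^{1,4}(\Pi)$, normed by the larger of the two Sobolev norms.
They make two assertions.
The first is that
\begin{equation}\label{eq:printed}
\|\cL\|_{\cU\to L^2(\Pi)}\le 2\bigl(\|b\|_*^2+1\bigr)^{1/2},
\qquad \|b\|_*^2:=\textstyle\sum_{i}\|b_i\|_{L^4(\Pi)}^2 ,
\end{equation}
so that $\cL$ is bounded under the implicit assumption $b\in L^4(\Pi)$.
The second is that \eqref{eq:stein} has a solution in $\cU$ under the following conditions:
\begin{enumerate}[label=(\roman*)]
\item $\Pi$ has a finite moment of some order $K>8$;
\item $x\cdot b(x)\le -r|x|^{1+\alpha}$ for all large $|x|$, where $r>0$ and $\alpha>-1$;
\item $|f(x)|\le C_1+C_2|x|^\beta$, where $\beta<K/4-2$.
\end{enumerate}
Since (iii) is a growth condition, we take $\beta\ge0$.
We shall see that (ii) makes every moment finite, so (i) and the upper bound on $\beta$ can be dropped.

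Our aim is a simpler proof of this result.
It cannot be proved exactly as printed, because the second assertion is false for $d\ge2$.
It becomes true when $b\in L^4(\Pi)$ is strengthened to $b\in L^q(\Pi)$ for some $q>4$, which includes every score of polynomial growth, and we prove it under a still weaker hypothesis.
The constant in \eqref{eq:printed} depends on a convention for the $W^{1,4}(\Pi)$ norm, and we treat both of the usual conventions.

The paper is arranged as follows.
Section~\ref{sec:background} reviews existing arguments and Section~\ref{sec:methods} describes ours.
The results are stated in Section~\ref{sec:theory}, and Section~\ref{sec:sharp} shows that the corrections are needed.

\section{Background}\label{sec:background}

Equation \eqref{eq:stein} is the Poisson equation of the overdamped Langevin diffusion, and it has been approached in several ways:
\begin{itemize}[leftmargin=*]
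\item \citet{PV} integrate the semigroup of the diffusion over all time.
They obtain convergence of the integral from moment bounds and polynomial rates of convergence to equilibrium, and then derive pointwise bounds on $u$ and $\nabla u$.
\item \citet{Si} take existence and both pointwise bounds from Theorem~1 of that paper.
They then infer $u\in W^{2,2}(\Pi)$ from $\Delta u\in L^2(\Pi)$; the estimate of the full Hessian that this step requires is not given.
\item \citet{GS} point out that the proof of the gradient bound in \citet{PV} needs a bounded drift, and they adapt it to certain growing drifts; see also \citet{AST}.
More recently, \citet{XXZ} treat singular and unbounded drifts by combining parabolic maximal regularity with an ergodic rate.
For an analytic study of the equation, see \citet{BRS}.
\end{itemize}
The existing route to a solution in $\cU$ thus passes through a quantitative ergodic theorem and a global pointwise gradient estimate.
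Our proof uses neither.
Its individual devices are known:
\begin{itemize}[leftmargin=*]
\item Poincar\'e-type inequalities are derived from a drift condition by one integration by parts in \citet{BBCG}.
The inequality in our Step~1 is a converse Poincar\'e inequality in the sense of \citet{CGGR}, and is proved by their method.
\citet{CFP} use such inequalities and Hilbert space duality to construct Stein kernels.
\item The bound on a solution of a Poisson equation by a Lyapunov function appears in \citet{GM}.
We obtain it from Stampacchia's truncation proof of the maximum principle \citep[Section 8.1]{GT}.
\item The comparison of the Hessian with the Laplacian is Bochner's identity in flat space, and the $L^4$ gradient bound follows the usual proof of the Gagliardo--Nirenberg inequality \citep{Nirenberg}.
\citet{GP} use inequalities of these two types to obtain global regularity on manifolds.
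\item The cut-off proof that square-integrable harmonic functions are constant goes back to \citet{Yau}.
\end{itemize}
What is added here is a choice of weights for which the Hessian and gradient estimates close on each other, with no global pointwise bound on $|b|$ or on its derivatives, together with the examples of Section~\ref{sec:sharp}.

\section{Methods}\label{sec:methods}

Write $\rho(x):=(1+|x|^2)^{1/2}$ and $h:=f-\Pi[f]$.
The $L^p(\Pi)$ norm is denoted $\|\cdot\|_p$, with vectors measured by their Euclidean length and the Hessian $D^2u$ by its Frobenius norm.

\subsection{Construction of a Solution}

Condition (ii) implies $\|\varphi/\rho\|_2\le C\|\nabla\varphi\|_2$ once a suitable constant has been subtracted from $\varphi$.
Hence $\varphi\mapsto-\Pi[h\varphi]$ is continuous for the inner product $\Pi[\nabla u\cdot\nabla\varphi]$, and its Riesz representative $u$ solves \eqref{eq:stein}.
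Testing the equation against $(u-V)_+$, where $V$ is a large multiple of a power of $\rho$, gives $u\le V$, and likewise $-u\le V$.

\subsection{Integrability of its Derivatives}

Let $X$ and $Y$ be truncated versions of $\|\nabla u\|_4$ and $\|VD^2u\|_2$.
Two integrations by parts give
\[
Y\le C(1+X),\qquad X^2\le C(1+X+Y),
\]
with $C$ independent of the truncation.
The second inequality is quadratic in $X$ on the left and linear on the right, so both quantities are bounded.

\section{Theoretical Assessment}\label{sec:theory}

We now state the results, deferring their proofs to Appendix~\ref{app:proofs}.

\citet{Si} solve \eqref{eq:stein} in order to conclude, through their Proposition~1, that a rich enough family of CVs drives the variance to zero.
That conclusion holds in full, and needs none of (i)--(iii).

\begin{proposition}\label{prop:zero}
Let $b\in L^4(\Pi)$ and $f\in L^2(\Pi)$.
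If $\cV_1\subseteq\cV_2\subseteq\cdots$ are subsets of $\cU$ with dense union, then $\inf_{v\in\cV_p}J(v)\to0$ as $p\to\infty$.
\end{proposition}

The main result concerns exact solutions.

\begin{proposition}\label{prop:main}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $b\in L^4(\Pi)$, then $\|\cL u\|_2\le\|D^2u\|_2+\|b\|_4\|\nabla u\|_4$ for every $u\in\cU$.
\item Assume (ii) and (iii), and fix $m>0$ with $m\ge\beta+1-\alpha$.
Then \eqref{eq:stein} has a solution $u\in C^1\cap W^{2,2}_{\loc}$ with $|u|\le C\rho^m$.
\item If, in addition, $\rho^mb\in L^4(\Pi)$, then this solution belongs to $\cU$.
More generally, if $s\ge0$ and $\rho^{m-s}b\in L^4(\Pi)$, then $\rho^{-s}\nabla u\in L^4(\Pi)$ and $\rho^{m-2s}D^2u\in L^2(\Pi)$.
\end{enumerate}
\end{proposition}

To compare (a) with \eqref{eq:printed}, let $\kappa$ be a constant such that $\|\nabla u\|_4\le\kappa\|u\|_{W^{1,4}(\Pi)}$ for all $u$.
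Since $\|D^2u\|_2\le\sqrt2\,\|u\|_{W^{2,2}(\Pi)}$ and $\|b\|_4\le\|b\|_*$, part (a) gives
\[
\|\cL\|_{\cU\to L^2(\Pi)}\le\sqrt2+\kappa\|b\|_*\le(2+\kappa^2)^{1/2}\bigl(\|b\|_*^2+1\bigr)^{1/2}.
\]
The proof in \citet{Si} uses $\kappa=1$, which is valid for the norm $(\|u\|_4^4+\|\nabla u\|_4^4)^{1/4}$.
In that case we recover \eqref{eq:printed} in every dimension, with $\sqrt3$ in place of $2$.
Their appendix instead defines the \emph{coordinatewise} norm $(\|u\|_4^4+\sum_i\|\partial_iu\|_4^4)^{1/4}$, for which we may take $\kappa=d^{1/4}$.
With that norm $\cL$ is bounded in every dimension and \eqref{eq:printed} follows for $d\le4$, but it fails for large $d$ (Proposition~\ref{prop:constant}).

For the existence assertion we obtain the following.

\begin{corollary}\label{cor}
Assume (ii), (iii) and $b\in L^4(\Pi)$.
Then \eqref{eq:stein} has a solution in $W^{2,p}(\Pi)\cap W^{1,2p}(\Pi)$ for all $1\le p<2$.
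It has a solution in $\cU$ in each of these cases:
\begin{enumerate}[label=(\arabic*)]
\item $b\in L^q(\Pi)$ for some $q>4$, for example when $b$ has polynomial growth;
\item some solution belongs to $W^{1,4}(\Pi)$;
\item $d=1$.
\end{enumerate}
\end{corollary}

Case (2) covers every situation in which the pointwise bounds quoted by \citet{Si} are valid, so nothing within reach of their argument is lost.

\section{Assessment of the Hypotheses}\label{sec:sharp}

We have departed from the printed statement in two places, and there is an example for each.

\paragraph{Integrability of the Score:}
The first example is a Gaussian density cut by a narrow valley of low probability, across which the solution changes by a large amount.
Write $x=(y,z)\in\R^2$ and set
\begin{equation}\label{eq:example}
\varepsilon(y):=(1+y^2)e^{-y^2/2},\qquad
\pi(x)\propto\bigl(z^2+\varepsilon(y)^2\bigr)e^{-|x|^2/2},\qquad
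f:=\cL\Bigl(y\arctan\frac{z}{\varepsilon(y)}\Bigr).
\end{equation}
For $d>2$, multiply $\pi$ by a standard Gaussian density in the remaining variables.

\begin{proposition}\label{prop:counter}
The pair \eqref{eq:example} satisfies (i)--(iii), with $f$ smooth and $b\in L^4(\Pi)$.
Nevertheless, \eqref{eq:stein} has no solution in $W^{1,4}(\Pi)$ and no solution in $W^{2,2}(\Pi)$.
\end{proposition}

\paragraph{The Operator Norm:}
The second example is a Gaussian density with a small, rapidly oscillating perturbation.

\begin{proposition}\label{prop:constant}
If $W^{1,4}(\Pi)$ carries the coordinatewise norm and $d>576$, then \eqref{eq:printed} fails for some $\pi$ with $b\in L^4(\Pi)$.
\end{proposition}

\section{Conclusion}

The Stein equation can be solved in $\cU$ without reference to a diffusion process.
The argument works for a score in $L^q(\Pi)$ with any $q>4$, and for $d\ge2$ the conclusion can fail at $q=4$.
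This failure does not affect the use of CVs in \citet{Si}, since the attainable variance still tends to zero.
We have not determined the smallest power of $\rho$ that suffices in Proposition~\ref{prop:main}(c).

\appendix

\section{Proofs of Theoretical Results}\label{app:proofs}

\subsection{Tools from Analysis}

The space $W^{k,p}(\Pi)$ consists of the functions whose weak derivatives of order at most $k$ lie in $L^p(\Pi)$, and $\|u\|^2_{W^{2,2}(\Pi)}:=\sum_{|\nu|\le2}\|\partial^\nu u\|_2^2$.
Positive constants $c,C$ may change from line to line, but never depend on $n$.

Besides the Riesz representation theorem and the basic calculus of weak derivatives, we use two local facts \citep[see][Chapters 7 and 9, and \citealp{Folland}, Chapter 6]{GT}:
\begin{itemize}[leftmargin=*]
\item \emph{Poincar\'e's inequality on a ball $B$.}
If $\varphi\in W^{1,2}(B)$ and $\int_B\varphi\,\mathrm dx=0$, then $\int_B\varphi^2\,\mathrm dx\le C\int_B|\nabla\varphi|^2\,\mathrm dx$.
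\item \emph{Interior regularity.}
If $b$ is smooth, $u\in L^2_{\loc}$ and the distribution $\Delta u+b\cdot\nabla u$ is a locally bounded function, then $u\in W^{2,q}_{\loc}$ for all $q<\infty$, and so $u\in C^1$.
\end{itemize}

Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on the unit ball, and put $\chi_n(x):=\chi(x/n)$.
Then $|\nabla\chi_n|\le C/n$ and $|\nabla\chi_n|\le C/\rho$.
Every integration by parts below is an instance of
\begin{equation}\label{eq:ibp}
\Pi[\nabla\cdot F+b\cdot F]=0,
\end{equation}
valid for compactly supported vector fields $F$ of class $W^{1,1}$.

For smooth $u$, the field $D^2u\,\nabla u-\Delta u\,\nabla u$ has divergence $|D^2u|^2-(\Delta u)^2$.
Thus for $\omega\in C_c^\infty$,
\begin{equation}\label{eq:bochner}
\Pi\bigl[\omega\,(|D^2u|^2-(\Delta u)^2)\bigr]
=\Pi\bigl[(\Delta u\,\nabla u-D^2u\,\nabla u)\cdot(\nabla\omega+\omega b)\bigr],
\end{equation}
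and mollification extends this to $u\in W^{2,2}_{\loc}$.
Take $\omega=\eta^2$ with $0\le\eta\in C_c^\infty$.
The right side is then at most $(\|\eta D^2u\|_2+\|\eta\Delta u\|_2)\,\bigl\||2\nabla\eta+\eta b|\,\nabla u\bigr\|_2$.
Factoring the difference of squares on the left, and using $\Delta u=\cL u-b\cdot\nabla u$, we find
\begin{equation}\label{eq:hessian}
\|\eta D^2u\|_2\le\|\eta\,\cL u\|_2+2\bigl\|(|\nabla\eta|+\eta|b|)\,\nabla u\bigr\|_2 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:zero}}\label{app:zero}

\begin{proof}
We first show that \emph{every $g\in L^2(\Pi)$ with $\cL g=0$ in distributions is constant}.
By interior regularity we may apply \eqref{eq:ibp} to $F=\chi_n^2g\nabla g$, which gives $\|\chi_n\nabla g\|_2^2=-2\Pi[\chi_ng\nabla\chi_n\cdot\nabla g]$.
Hence $\|\chi_n\nabla g\|_2\le C\|g\|_2/n$, and $\nabla g=0$.

Since $\pi\cL\varphi=\nabla\cdot(\pi\nabla\varphi)$, any $g\in L^2(\Pi)$ orthogonal to $\cL C_c^\infty$ satisfies $\cL g=0$.
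It is therefore constant, and so orthogonal to $h$.
Thus $h$ lies in the closure of $\cL C_c^\infty\subseteq\cL\cU$.
By H\"older's inequality $\cL:\cU\to L^2(\Pi)$ is continuous, so $h$ also lies in the closure of the increasing union $\bigcup_p\cL\cV_p$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

\begin{proof}[Proof of (a)]
By H\"older's inequality, $\cL u\in L^2(\Pi)$ and $\Delta u\,\nabla u-D^2u\,\nabla u\in L^{4/3}(\Pi)$.
Taking $\omega=\chi_n$ and letting $n\to\infty$ therefore shows that \eqref{eq:bochner} holds with $\omega=1$.
Since $(\cL u)^2-(\Delta u)^2=(\cL u+\Delta u)\,b\cdot\nabla u$, we obtain
\[
\|\cL u\|_2^2-\|D^2u\|_2^2
=\Pi\bigl[(\cL u)\,b\cdot\nabla u+b\cdot D^2u\,\nabla u\bigr]
\le\bigl(\|\cL u\|_2+\|D^2u\|_2\bigr)\|b\|_4\|\nabla u\|_4 .
\]
Factoring the left side gives the claim.
\end{proof}

\begin{proof}[Proof of (b) and (c)]
By (ii), $x\cdot b(x)\to-\infty$ as $|x|\to\infty$.
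For each $k\ge0$, the function $|x|^k\pi(x)$ therefore decreases along rays outside some ball, and so is bounded.
Hence all moments of $\Pi$ are finite, and $|h|\le C\rho^\beta$.
Using (ii) again, fix a ball $B$ such that
\begin{equation}\label{eq:drift}
d+m+x\cdot b\le-\tfrac r2\rho^{1+\alpha}\qquad\text{outside }B.
\end{equation}

\medskip\noindent\emph{Step 1: existence.}
Let $H$ be the Hilbert space of $\varphi\in W^{1,2}_{\loc}$ with $\|\varphi/\rho\|_2^2+\|\nabla\varphi\|_2^2<\infty$.
Because $|\nabla\chi_n|\le C/\rho$, dominated convergence gives $\chi_n\varphi\to\varphi$ in $H$ for each $\varphi\in H$.
The field $E:=x/\rho^2$ satisfies $|E|^2+\nabla\cdot E\le d/\rho^2$.
For compactly supported $\varphi\in H$, applying \eqref{eq:ibp} to $\varphi^2E$ and then using \eqref{eq:drift} gives
\begin{align*}
0\le\|\nabla\varphi-\varphi E\|_2^2
&=\|\nabla\varphi\|_2^2+\Pi\bigl[\varphi^2(|E|^2+\nabla\cdot E+b\cdot E)\bigr]\\
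&\le\|\nabla\varphi\|_2^2-\tfrac r2\|\varphi/\rho\|_2^2+C\textstyle\int_B\varphi^2\,\mathrm dx .
\end{align*}
By density, the last expression is non-negative for all $\varphi\in H$.
Poincar\'e's inequality on $B$ now gives $\|\varphi/\rho\|_2\le C\|\nabla\varphi\|_2$ on the closed subspace $H_0:=\{\varphi\in H:\int_B\varphi\,\mathrm dx=0\}$.
So $H_0$ is a Hilbert space under the norm $\|\nabla\varphi\|_2$.
As $|\Pi[h\varphi]|\le\|\rho h\|_2\|\varphi/\rho\|_2$, the Riesz theorem provides $u\in H_0$ with
\begin{equation}\label{eq:weak}
\Pi[\nabla u\cdot\nabla\varphi]=-\Pi[h\varphi]
\end{equation}
for all $\varphi\in H_0$.
Both sides vanish for constant $\varphi$, so \eqref{eq:weak} holds on all of $H$.
In particular $\cL u=h$, and $u\in C^1\cap W^{2,2}_{\loc}$ by interior regularity.

\medskip\noindent\emph{Step 2: growth.}
Outside $B$, \eqref{eq:drift} and the choice of $m$ give
\[
\cL\rho^m\le m\rho^{m-2}(d+m+x\cdot b)\le-\tfrac{mr}2\rho^{\beta}.
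\]
Let $V:=A\rho^m$, with $A\ge1$ so large that $\cL V\le-|h|$ outside $B$ and $|u|\le V$ on $B$.
The function $w:=(u-V)_+$ belongs to $H$ and vanishes on $B$.
By \eqref{eq:weak} and \eqref{eq:ibp},
\[
\Pi\bigl[\nabla(u-V)\cdot\nabla(\chi_nw)\bigr]=\Pi\bigl[(\cL V-h)\chi_nw\bigr]\le0 .
\]
The left side tends to $\|\nabla w\|_2^2$, so $w$ is constant and hence zero.
The same argument applies to $(-u,-h)$.
Thus $|u|\le V$, which proves (b).

\medskip\noindent\emph{Step 3: derivatives.}
By assumption $G:=\rho^{m-s}(1+|b|)\in L^4(\Pi)$.
Put
\[
\zeta:=\chi_n\rho^{-s},\qquad \eta:=\zeta^2V,\qquad X:=\|\zeta\nabla u\|_4,\qquad Y:=\|\eta D^2u\|_2 .
\]
Both $X$ and $Y$ are finite.
From $\zeta+|\nabla\zeta|\le C\rho^{-s}$ and $|\nabla V|\le mV$ we have
\[
V|\nabla\zeta|\le CG,\qquad |\nabla\eta|+\eta|b|\le C\zeta G,\qquad \|\eta h\|_2\le\|Vh\|_2\le C .
\]
Hence \eqref{eq:hessian} and H\"older's inequality give
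\[
Y\le C(1+X).
\]
Next, apply \eqref{eq:ibp} to $F=\zeta^4u|\nabla u|^2\nabla u$ and use $|u|\le V$:
\begin{align*}
X^4&=-\Pi\bigl[u\,\bigl(\zeta^4|\nabla u|^2h+2\zeta^4\,\nabla u\cdot D^2u\,\nabla u+4\zeta^3|\nabla u|^2\,\nabla\zeta\cdot\nabla u\bigr)\bigr]\\
&\le\Pi\bigl[\zeta^2|\nabla u|^2\bigl(\eta|h|+2\eta|D^2u|+CG\zeta|\nabla u|\bigr)\bigr]
\le CX^2(1+Y+X).
\end{align*}
Together these give $X^2\le C(1+X)$, so $X$ and $Y$ are bounded uniformly in $n$.
By Fatou's lemma, $\rho^{-s}\nabla u\in L^4(\Pi)$ and $\rho^{m-2s}D^2u\in L^2(\Pi)$.
Since $|u|\le V\in L^4(\Pi)$, the case $s=0$ gives $u\in\cU$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Proposition~\ref{prop:main}(c) with $s=m$ gives $\rho^{-m}\nabla u\in L^4(\Pi)$ and $\rho^{-m}D^2u\in L^2(\Pi)$.
All moments of $\Pi$ are finite, so the first claim follows from H\"older's inequality.

In case (1), H\"older's inequality gives $\rho^mb\in L^4(\Pi)$, and Proposition~\ref{prop:main}(c) applies.
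In case (2), the given solution lies in $W^{2,2}_{\loc}$ by interior regularity, and the right side of \eqref{eq:hessian} with $\eta=\chi_n$ is bounded in $n$.

In case (3), define a solution by $\pi(x)u'(x)=-\int_x^\infty h\pi\,\mathrm dt=\int_{-\infty}^xh\pi\,\mathrm dt$.
Since $t^{\beta+2}\pi(t)$ is eventually decreasing, for large $x$ we have
$|u'(x)|\le C\int_x^\infty t^\beta(x/t)^{\beta+2}\,\mathrm dt=Cx^{\beta+1}$, and similarly as $x\to-\infty$.
So $u\in W^{1,4}(\Pi)$, and case (2) applies.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:counter}}

\begin{proof}
We take $d=2$; additional Gaussian coordinates change none of the estimates.
Put $Q:=z^2+\varepsilon^2$.
The functions $\varepsilon$ and $\varepsilon'$ are bounded, and
\[
y\varepsilon'\le2\varepsilon,\qquad|\varepsilon'|\le C\rho\,\varepsilon,\qquad|\varepsilon''|\le C\rho^2\varepsilon .
\]

\emph{The density.}
The score is $b=-x+2(\varepsilon\varepsilon',z)/Q$, so $x\cdot b\le4-|x|^2$.
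Thus (ii) holds with $\alpha=1$, and (i) holds for every $K$.
Moreover $|b+x|\le CQ^{-1/2}$ and $\int Q^{-1}\,\mathrm dz=C/\varepsilon$, whence
\[
\Pi\bigl[|b+x|^4\bigr]\le C\iint\frac{e^{-y^2/2}}{Q}\,\mathrm dz\,\mathrm dy=C\int\frac{\mathrm dy}{1+y^2}<\infty .
\]
Hence $b\in L^4(\Pi)$.

\emph{The integrand.}
Let $\theta:=\arctan(z/\varepsilon)$ and $u:=y\theta$.
Then $Q\nabla\theta=(-z\varepsilon',\varepsilon)$, so
\[
\cL\theta=\frac{\nabla\cdot(Q\nabla\theta)-x\cdot Q\nabla\theta}{Q}=\frac{z\,(y\varepsilon'-\varepsilon''-\varepsilon)}{Q}.
\]
Since $|z|\varepsilon\le Q$ and $\varepsilon^2\le Q$, we have $|\cL\theta|\le C\rho^2$ and $|\partial_y\theta|+|b_1|\le C\rho$.
The smooth function $f=y\,\cL\theta+2\partial_y\theta+b_1\theta$ therefore satisfies (iii) with $\beta=3$ and $K=21$.
It is odd in $z$ while $\pi$ is even in $z$, so $\Pi[f]=0$ and $u$ solves \eqref{eq:stein}.

\emph{The solutions.}
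As $|u|\le2|y|$, we have $u\in L^2(\Pi)$.
By the first paragraph of Section~\ref{app:zero}, every solution in $L^2(\Pi)$ differs from $u$ by a constant.
On the region $\varepsilon(y)\le z\le2\varepsilon(y)$,
\[
\pi\ge c\,\varepsilon^2e^{-y^2/2},\qquad
|\partial_zu|=\frac{|y|\varepsilon}{Q}\ge\frac{c|y|}{\varepsilon},\qquad
|\partial_z^2u|=\frac{2|y|\varepsilon z}{Q^2}\ge\frac{c|y|}{\varepsilon^2}.
\]
Integrating over this region gives
\[
\Pi\bigl[|\partial_zu|^4\bigr]\ge c\int\frac{y^4\,\mathrm dy}{1+y^2}=\infty,\qquad
\Pi\bigl[|\partial_z^2u|^2\bigr]\ge c\int\frac{y^2\,\mathrm dy}{1+y^2}=\infty.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:constant}}

\begin{proof}
Let $\gamma$ be the standard Gaussian distribution.
Take a non-zero radial $\psi\in C_c^\infty$, and put $u(x):=\psi(x/\delta)$ and $N:=\|\nabla u\|_{L^4(\gamma)}$.
By rotational symmetry, $\|\partial_iu\|_{L^4(\gamma)}^4=3N^4/(d(d+2))$.
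As $\delta\to0$, $N$ has exact order $\delta^{d/4-1}$, whereas $\|u\|_{L^4(\gamma)}=O(\delta^{d/4})$ and $\|u\|_{W^{2,2}(\gamma)}=O(\delta^{d/2-2})$ are both $o(N)$.
We may therefore fix $\delta$ so that $\|u\|_{\cU}\le(3/d)^{1/4}N$ when $\Pi=\gamma$.

For $k\ge1$ let $\pi_k(x)\propto\exp\bigl(-|x|^2/2+k^{-1}\sin(k^2u(x)+\tau_k)\bigr)$.
By averaging over phases, we can choose $\tau_k$ so that $\gamma[\cos^2(k^2u+\tau_k)|\nabla u|^4]\ge N^4/2$.
The ratio of $\pi_k$ to the Gaussian density tends to $1$ uniformly, and the score of $\pi_k$ is $-x+k\cos(k^2u+\tau_k)\nabla u$.
With $\cL$, $b$ and the norms taken for $\pi_k$, it follows that
\[
\liminf_{k\to\infty}k^{-1}\|\cL u\|_2\ge N^2/\sqrt2,\qquad
\limsup_{k\to\infty}k^{-1}\|b\|_*\le3^{1/4}N .
\]
If \eqref{eq:printed} held for every $k$, then $1/\sqrt2\le2\cdot3^{1/4}(3/d)^{1/4}$, that is, $d\le576$.
\end{proof}

\end{document}
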